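# An Exact Entry Threshold for Collective Matrix Factorization with Unlabeled Groups and Private Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Collective matrix factorization (CMF) pools many matrices to learn a factor they have in common. Pooling can cause negative transfer for two reasons: the matrices may fall into unknown groups with different factors, and each matrix may have private factors of its own.

This paper determines what the two cost together. We consider $T$ bounded, well-conditioned $n\times p$ matrices of fixed rank, with $n\le p$. They form $K$ unlabeled groups of comparable size. Each matrix has $s$ private factors, which are diverse across the collection, and reveals $N$ noisy entries. First, the shared factors can be learned as $T\to\infty$ if and only if $N\ge 2K(s+1)$. Second, for $K\ge2$, $s\ge1$ and $2K(s+1)\le N\le\sqrt p$, the minimax error is of order
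$$\min\Big\{1,\big[(N_c/N)^{2K(s+1)}/T\big]^{1/(4K-2)}\Big\},\qquad N_c=(n^sp^{s+1})^{1/(2s+2)}.$$
The lower bound persists up to $N=N_c$. Third, when $N$ lies between a large multiple of $N_c$ and $\sqrt{np}$, order $(np/N^2)\log n$ matrices give any fixed accuracy, so $K$ and $s$ affect only the constant.

## 1 INTRODUCTION

Collective matrix factorization [16] factorizes several matrices with a common low-rank factor. It is most attractive when the matrices are many and each is too sparsely observed to be factorized alone. In such collections, however, a factor is often shared by only some of the matrices, and each matrix also has structure of its own [9, 12]. The resulting loss of accuracy is called *negative transfer*.

Lan, Wang and Huan [11] began the minimax study of this effect in CMF. For estimators that must return a single subspace, they described it by a bias term and by a root function on the learning rate. They suggested that the remedy lies in model construction rather than model selection or data collection, and left partially overlapping subspaces open. Their bias arises because one subspace cannot fit two different factors. *If the estimator is allowed the correct model, when can more matrices overcome negative transfer, and how many are needed?*

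We study this question for $K$ unlabeled groups and $s$ private factors per matrix, under the boundedness, conditioning, balance and diversity assumptions of section two. With fewer than $2K(s+1)$ noisy entries per matrix, every estimator has a bias that no number of matrices removes. With that many entries the bias disappears, and the error decays as $T^{-1/(4K-2)}$. For $K\ge2$, $s\ge1$ and $N\le\sqrt p$, our bounds match in all of $n,p,N,T$, with no logarithmic gap. We also find the number $N_c$ of entries beyond which $K$ no longer enters the exponent of the sample complexity.

Earlier work treats the two difficulties separately. With neither, two entries per vector suffice to learn a subspace [3, 6]. One group with private factors is the JIVE model [12], whose minimax theory has been developed for completely observed matrices [17, 22]. Several groups without private factors give subspace clustering, whose known sampling thresholds concern noiseless generic data [14]. For abstract mixtures of $K$ distributions, $2K-1$ draws per group of samples are necessary and sufficient [15, 19], and the exponent $1/(4K-2)$ is known from finite mixtures [7, 21]. The new findings here are that the two difficulties multiply, and the dependence of the error on the dimensions and on $N$.

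The rest of the paper is arranged as follows. Section two sets up the model, section three gives the threshold, and section four gives the finer bounds. Proofs and remarks are in section five, followed by an example and a discussion.

## 2 PRELIMINARIES

**Matrix Notations.** We write $[M]$ for the column space of $M$, $\|M\|$ for its Frobenius norm and $\|M\|_{op}$ for its operator norm. The orthogonal projection onto $V$ is $P_V$. The sum of the $j\times j$ principal minors of $X$ is $e_j(X)$. This function is monotone on positive semidefinite matrices.

**Metrics.** For subspaces $U,V$ put
$$\rho(U,V)=\|P_U-P_V\|,\qquad \partial(U,V)=\|(I-P_V)P_U\|.$$
If the dimensions agree, then $\rho^2=2\partial^2$.

**Factorization Model.** Fix $K\ge1$, $r\ge1$, $s\ge0$ and $k=r+s$. A *collection* consists of matrices $M_1,\dots,M_T$, labels $g(t)\in\{1,\dots,K\}$, and $r$-dimensional subspaces $U_1,\dots,U_K\subset\mathbb R^n$, which may coincide. It is *admissible* if the following hold.

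- (A1) Each $M_t\in[-1,1]^{n\times p}$ has rank $k$, and the nonzero eigenvalues of $\Sigma_t=M_tM_t^\top/(np)$ are at least $\lambda$. Note that $\operatorname{tr}\Sigma_t\le1$.
- (A2) $U_{g(t)}\subset[M_t]$, and each label is used at least $T/(2K)$ times.
- (A3) The private spaces $W_t=[M_t]\cap U_{g(t)}^\perp$ satisfy $\|T^{-1}\sum_tP_{W_t}\|_{op}\le1/(32K^2r)$.

Condition (A3) is a strong form of the misalignment condition in [22]. It stops a private direction from posing as a shared one.

**Sampling Model.** Each matrix reveals $N$ independent observations. An observation is a uniform position $(i,j)$ with a response $y\in\{-1,1\}$ of conditional mean $(M_t)_{ij}$. Any unbiased response in $[-1,1]$ can be randomly rounded to this form, so our upper bounds cover such responses too.

**CMF Estimator.** An estimator knows $K,r,s,\lambda$ but not the labels, and returns $K$ subspaces of dimension $r$. Its loss is the Hausdorff distance, with respect to $\rho$, from $\{U_1,\dots,U_K\}$. Let $\mathfrak M$ be the minimax expected loss over admissible collections.

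**Constants.** Throughout, $0<\lambda\le\lambda_0$, $n_0\le n\le p$ and $T\ge T_0$, where $\lambda_0,n_0,T_0$ depend only on $K,r,s$. The constants in $\lesssim,\gtrsim,\asymp$ depend only on $K,r,s,\lambda$. We put
$$L=2K(s+1),\qquad d=4K-2,\qquad N_c=(n^sp^{s+1})^{1/(2s+2)},$$
$$\Gamma=\frac{np}{N^2},\qquad \Lambda=\frac{\Gamma^{s+1}}{n}=\Big(\frac{N_c}{N}\Big)^{2s+2}.$$

**Collective Hypothesis Testing.** Our lower bounds use the following problem. Let $\Pi$ be the $2\times(s+1)$ matrix whose rows are the first and last coordinate vectors. Let $B$ be the $s\times(s+1)$ matrix whose rows are the differences of consecutive coordinate vectors. Let $R_\psi$ be the planar rotation by $\psi$. The small constants $\delta_0,\eta$ and the large integer $J$ are fixed in Remarks 10 and 11.

*Step 1.* Fix $\delta\in(0,\delta_0]$. For $0\le i\le2K-1$ let
$$\psi_i=\arctan\Big(\delta\cos\frac{i\pi}{2K-1}\Big).$$
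Give $\psi_i$ the weight $(\cos\psi_i)^{2-2K}$, halved for the first and last $i$. Normalizing the weights with even $i$ gives a law $\mu_0$, and those with odd $i$ give $\mu_1$. Under hypothesis $h\in\{0,1\}$, each matrix independently draws an angle $\psi$ from $\mu_h$. This angle is its label.

*Step 2.* Let $n_1=\lfloor n/(Js+r+1)\rfloor$ and $p_1=\lfloor p/k\rfloor$. Reserve $p_1$ *column blocks* of width $s+1$ and $n_1$ *anchor blocks* of two rows. Also reserve $J$ zones, each with $n_1$ *private blocks* of $s$ rows. Matrix $t$ uses only zone $t\bmod J$.

Independently for each matrix, draw Haar orthogonal matrices $O_a\in O(s)$ for its private blocks and $O'_b\in O(s+1)$ for its column blocks. Its submatrix at $(a,b)$ is
$$\tfrac{\eta}{4}R_\psi\Pi O'_b\quad(a\text{ an anchor block}),\qquad \tfrac14O_aBO'_b\quad(a\text{ a private block}).\tag{1}$$
Add $r-1$ fixed $n_1\times p_1$ submatrices with all entries $1/4$, on disjoint unused rows and columns. All other entries are zero. Every entry is at most $1/2$ in absolute value.

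*Step 3.* Sample the observations and decide $h$.

## 3 A PRIMARY BOUND

**Theorem 1.** *If $N<2K(s+1)$, then $\mathfrak M\gtrsim1$ for every $T\ge T_0$. If $N\ge2K(s+1)$, then $\mathfrak M\to0$ as $T\to\infty$ with $n,p,N$ fixed.*

The idea of the lower bound is that the private factors in (1) form a chain between the two anchor rows. The angle $\psi$ is visible only to a set of observations that runs along the whole chain, which takes $2s+2$ of them. The laws $\mu_0$ and $\mu_1$ agree in their first $K-1$ harmonics, so the chain must be traversed $K$ times within one matrix.

For the upper bound, projecting out the correct shared factor leaves a matrix of rank $s$. A nonnegative polynomial of degree $2s+2$ tests this. A product of $K$ such tests vanishes on every matrix whatever its label, and can be estimated without bias from $L$ entries.

The threshold involves neither the dimensions nor the shared rank. The bias occurs with well-separated groups, and it remains if the positions are chosen adaptively (Remark 12).

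### 3.1 A BOUND WITH LABELS

**Proposition 2.** *If the labels are given and $2s+2\le N\le\sqrt p$, some estimator has expected loss $\lesssim\sqrt{n\Lambda/T}$ on every admissible collection.*

Thus for $2s+2\le N<2K(s+1)$, each group alone determines its factor, while the unlabeled pool does not. In this range, knowing which matrices to tie together achieves what no further supply of matrices can. This is a precise form of the suggestion in [11].

## 4 A FINER BOUND

We first introduce the tools and then state the rates.

**Certificate.** For a subspace $V$ let $f_t(V)=e_{s+1}((I-P_V)\Sigma_t)$. Call $t$ *good for* a subspace $F$ if $\operatorname{tr}(P_FP_{W_t})\le1/2$. By (A3) and Markov's inequality,
$$\dim F\le2Kr\ \Longrightarrow\ \text{all but at most }T/(8K)\text{ indices are good for }F.\tag{2}$$

**Lemma 3.** *Let $U=U_{g(t)}$. Then $0\le f_t(V)\lesssim\partial(U,V)^2$, and $f_t(V)\ge f_t(V')$ whenever $V\subset V'$. If $t$ is good for a subspace containing $U+V$, then $f_t(V)\gtrsim\partial(U,V)^2$.*

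**Unbiased Estimates.** Split the observations of matrix $t$ into a fixed number of batches of size $b\asymp N$. For each batch, let $Y$ be $\sqrt{np}/b$ times the matrix of its summed responses. Put $S_i=Y_{2i-1}Y_{2i}^\top$ and $X_j=S_1\cdots S_j$, so that $\mathbb EX_j=\Sigma_t^j$. Also put
$$\varphi_t(H)=e_{s+1}((I-H)\Sigma_t)-e_{s+1}(\Sigma_t).$$

**Lemma 4.** *(a) If $\Gamma\ge1$ and $j\le s+1$, then $\|\mathbb EX_jX_j^\top\|_{op}\lesssim\Gamma^j$, and $\operatorname{Var}\langle X_j,H\rangle\lesssim\Gamma^j\|H\|^2/n$ for every $H$.*

*(b) Let $2s+2\le N\le\sqrt p$. From $2s+2$ batches one can form an unbiased estimate $\hat\varphi_t(H)$ that is a polynomial of degree at most $s+1$ in $H$. It satisfies $\mathbb E\hat\varphi_t(H)^2\lesssim\Lambda$ for all symmetric $H$ of nuclear norm at most $Kr$.*

*(c) In the setting of (b), fix an index set $\mathcal T$. Let $\Phi(D)=T^{-1}\sum_{t\in\mathcal T}\varphi_t(DD^\top)$ for $D\in\mathbb R^{n\times Kr}$ with $\|D\|^2\le Kr$. From the matrices in $\mathcal T$ one can form an estimate $\hat\Phi$ for which both the supremum and the Lipschitz constant of $|\hat\Phi-\Phi|$ and $\hat\Phi-\Phi$, respectively, have expectation $\lesssim\sqrt{n\Lambda/T}$.*

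**Bridges.** Consider one matrix in the testing problem. Form a multigraph whose vertices are its column blocks and private blocks. An observation in private block $a$ and column block $b$ is an *edge* $ab$. An observation in an anchor block and column block $b$ is a *leg* at $b$. The other observations have fixed means and are ignored.

A *bridge* consists of two distinct legs joined by a walk along at least $2s$ edges, none repeated. Bridges are *disjoint* if they share no observation. Bounding information by connectivity is in the spirit of information percolation [1].

**Lemma 5.** *Fix the positions. Given $\psi$, the probability of each response vector is a trigonometric polynomial in $2\psi$ whose degree is at most the largest number of disjoint bridges.*

**Lemma 6.** *Let $N\le N_c$. Let $m$ be the number of legs in connected components that contain a bridge, and let $\mathcal E$ be the event that there are $K$ disjoint bridges. Then $\mathbb E[m^d\mathbf 1_{\mathcal E}]\lesssim\Lambda^{-K}$.*

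**Identification from One Matrix.** The last tool shows that $s+1$ powers of a single $\Sigma_t$ separate two candidate factors.

**Lemma 7.** *For each $\epsilon>0$ there is $\zeta>0$, independent of $n$, with the following property. Let $\Sigma,\Sigma'$ be positive semidefinite of rank $k$, with nonzero eigenvalues in $[\lambda,1]$. Let $[\Sigma]=U\oplus W$ and $[\Sigma']=U'\oplus W'$ be orthogonal decompositions with $\dim U=\dim U'=r$. Suppose that $\operatorname{tr}(P_{U+U'}P_W)$ and $\operatorname{tr}(P_{U+U'}P_{W'})$ are at most $1/2$, and that*
$$|x^\top(\Sigma^j-\Sigma'^j)y|\le\zeta\quad\text{for all unit }x,y\in U\cup U',\ 1\le j\le s+1.$$
*Then $\rho(U,U')\le\epsilon$.*

### 4.1 THE FINER BOUND

**Theorem 8.** *(i) If $N\le N_c$, then $\mathfrak M\gtrsim\min\{1,(\Lambda^K/T)^{1/d}\}$.*

*(ii) If $L\le N\le\sqrt p$, then $\mathfrak M\lesssim\min\{1,((\Lambda^K+n\Lambda)/T)^{1/d}\}$.*

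*In particular, if $K\ge2$, $s\ge1$ and $L\le N\le\sqrt p$, then*
$$\mathfrak M\asymp\min\left\{1,\ \left[\frac1T\Big(\frac{N_c}{N}\Big)^{2K(s+1)}\right]^{1/(4K-2)}\right\}.\tag{3}$$

**Theorem 9.** *For each $\epsilon>0$ there is $C_\epsilon$, depending also on $K,r,s,\lambda$, such that $\mathfrak M\le\epsilon$ whenever $C_\epsilon N_c\le N\le\sqrt{np}$ and $T\ge C_\epsilon(np/N^2)\log n$.*

These bounds can be read as follows.

- $T$: the learning rate does acquire a root function. In this model its order is $4K-2$, and it does not depend on the dimension of the Grassmannian.
- $N$: in the range of (3), doubling the entries per matrix has the same effect on the rate as multiplying $T$ by $2^{2K(s+1)}$.
- $N_c$: below this scale, a small constant error requires at least order $(N_c/N)^{2K(s+1)}$ matrices. Above a large multiple of it, order $(np/N^2)\log n$ suffice. Up to logarithms, this is the familiar requirement for one exactly shared factor, namely $\sqrt{n\cdot Tp}$ entries of the concatenated matrix [2].
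- $s$: for square matrices, $N_c=n^{1-1/(2s+2)}$. Private factors therefore extend the difficult range from $\sqrt n$ entries towards one entry per row.

## 5 PROOFS AND REMARKS

**Proof of Lemma 3.** We have
$$f_t(V)=e_{s+1}\big(\Sigma_t^{1/2}(I-P_V)\Sigma_t^{1/2}\big)=e_{s+1}\big((I-P_V)\Sigma_t(I-P_V)\big).$$
The first form gives nonnegativity and monotonicity in $V$.

Take orthonormal bases $(u_i)$ of $U$ and $(w_j)$ of $W_t$, and let $G$ be the Gram matrix of their images under $I-P_V$. Since $\lambda P_{[M_t]}\preceq\Sigma_t\preceq P_{[M_t]}$, the second form gives $f_t(V)\asymp e_{s+1}(G)$. Every principal minor of size $s+1$ involves some $u_i$, and is at most $\|(I-P_V)u_i\|^2$ by Hadamard's inequality. This proves the upper bound.

The minor for $u_i,w_1,\dots,w_s$ equals $\|(I-P_V)u_i\|^2$ times the Gram determinant of the vectors $(I-P_{V+\mathbb Ru_i})w_j$. For good $t$ that determinant is at least $2^{-s}$. Summing over $i$ proves the lower bound. □

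**Proof of Lemma 4.** Drop the index $t$, and put $\bar M=M/\sqrt{np}$ and $v=1/b$.

(a) We have $\mathbb EY=\bar M$ and $\operatorname{Var}\langle Y,H\rangle\le v\|H\|^2$. Hence, for $H\succeq0$,
$$\mathbb E\,YHY^\top\preceq\bar MH\bar M^\top+v\operatorname{tr}(H)I,$$
and likewise for $Y^\top$. Applying this twice gives
$$\|\mathbb ES_iS_i^\top\|_{op}\le1+vn+v+v^2np\lesssim\Gamma,$$
where we used $n\le p$. Independence then gives the bound on $\mathbb EX_jX_j^\top$.

Conditioning on $Y_{2i}$ gives
$$\operatorname{Var}\langle S_i,H\rangle\le v(2+vp)\|H\|^2\lesssim\Gamma\|H\|^2/n,$$
since $N\le p$. Now write $X_j-\Sigma^j=\sum_{i\le j}X_{i-1}(S_i-\Sigma)\Sigma^{j-i}$, with $X_0=I$. The inner product of the $i$th term with $H$ has second moment $\lesssim(\Gamma/n)\,\mathbb E\|X_{i-1}^\top H\|^2\lesssim\Gamma^i\|H\|^2/n$.

(b) By Newton's identities, $\varphi(H)$ is a fixed linear combination of products of factors $\operatorname{tr}\Sigma^j$ and $\operatorname{tr}(H\Sigma^{j_1}\cdots H\Sigma^{j_a})$. Each product contains $\Sigma$ exactly $s+1$ times and $H$ at least once. Replace the occurrences of $\Sigma$ by $S_1,\dots,S_{s+1}$. The result is unbiased.

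Expand $H$ in its eigenvectors. The estimate becomes a combination, with bounded total absolute weight, of products of independent factors $\operatorname{tr}X_j$ and $x^\top X_jy$ with $x,y$ unit vectors. The degrees $j$ sum to $s+1$, and at least one factor is of the second kind. Since $\Gamma\ge n$, part (a) bounds the second moments of the two kinds by constant multiples of $\Gamma^j$ and $\Gamma^j/n$. Each product thus has second moment $\lesssim\Gamma^{s+1}/n=\Lambda$.

(c) Kellogg's inequality [8] states that a polynomial of degree $q$ bounded by one on a Euclidean unit ball has gradient norm at most $q^2$ there. So our ball has a net $\mathcal N$ of size $e^{O(n)}$ with the following property: for polynomials of degree at most $2s+2$, the supremum and the Lipschitz constant are bounded by a constant times the maximum absolute value on $\mathcal N$.

For $D\in\mathcal N$, clip each $\hat\varphi_t(DD^\top)$ to $[-\tau,\tau]$ with $\tau=\sqrt{\Lambda T/n}$, sum over $\mathcal T$, and divide by $T$. The bias is $\lesssim\Lambda/\tau$. By Bernstein's inequality, the expected maximal deviation over $\mathcal N$ is $\lesssim\sqrt{n\Lambda/T}+\tau n/T$. All three terms equal $\sqrt{n\Lambda/T}$.

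Let $\hat\Phi$ be a polynomial of degree at most $2s+2$ closest to these values in maximum norm on $\mathcal N$. Since $\Phi$ is a candidate, this at most doubles the error on $\mathcal N$. □

**Proof of Lemma 5.** The probability of a response vector $y$ is $\mathbb E\prod_e(1+y_eM_e)/2$, where $e$ runs over the observations. It therefore suffices to treat $\mathbb E\prod_{e\in\mathcal S}M_e$ for a set $\mathcal S$ of edges and legs.

For a Haar orthogonal matrix $O$, the moment $\mathbb E\prod_iO_{\alpha_i\beta_i}$ is a linear combination of products of Kronecker deltas that pair the $\alpha$'s among themselves and the $\beta$'s among themselves. It vanishes if the number of factors is odd [4].

Apply this at every vertex. The indices contracted with $B$ or $\Pi$ in (1) are then paired, which splits $\mathcal S$ into disjoint closed walks and leg-to-leg walks. The coefficients do not depend on $\psi$. Up to constants, a closed walk with $2j$ edges contributes $\operatorname{tr}((B^\top B)^j)$, and a leg-to-leg walk with $2j$ edges contributes an entry of
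$$R_\psi\,\Pi(B^\top B)^j\Pi^\top R_\psi^\top.\tag{4}$$

The matrix $B^\top B$ is the Laplacian of a path whose ends are at distance $s$. For $j<s$, the off-diagonal entries of $\Pi(B^\top B)^j\Pi^\top$ vanish, and its diagonal entries agree by reflection symmetry. In that case (4) does not depend on $\psi$. For $j\ge s$ the walk is a bridge, and (4) has degree at most one in $2\psi$. □

**Proof of Lemma 6.** Give each possible edge the weight $k^2N/(np)$ and each possible leg the weight $k^2N/p$. Give a list of them the product of their weights. The expected number of ways to realize a list by distinct observations is at most its weight.

Put $\gamma=k^4/\Gamma$. Since $\Lambda\ge1$, we have $\Gamma\ge n^{1/(s+1)}$. Hence $N\le p$, and $\gamma\le1/8$ for $n\ge n_0$. The bridges with $2j$ edges have total weight at most
$$p^{j+1}n^j\Big(\frac{k^2N}{np}\Big)^{2j}\Big(\frac{k^2N}p\Big)^2=n\gamma^{j+1}.$$
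Call a path, possibly without edges, followed by a leg a *tail*. The tails with $2j$ edges from a given column block have total weight at most $k^2\gamma^j$. Those with $2j+1$ edges from a given private block have total weight at most $\gamma^{j+1}$. Even if the weight of every edge and leg is doubled, summing over $j$ gives
$$\text{weight of all bridges}\lesssim1/\Lambda\le1,\qquad\text{weight of all tails from a vertex}\lesssim1.\tag{5}$$

The variable $m^d\mathbf 1_{\mathcal E}$ counts $d$-tuples of legs. For each such tuple we build a list of distinct observations. Start with $K$ disjoint bridges, and process the $d$ legs in order:

1. If the component of the leg does not meet the current list, append a bridge from that component.
2. If the leg is now in the list, record its place. Otherwise append a shortest tail from a vertex of the list to this leg.

The tuple can be read off from the result. Thus each tuple is encoded by $K$ bridges, at most $d$ further bridges, at most $d$ tails, and $d$ choices of an earlier vertex or leg. If the list has $l$ observations, these choices number $O(l^d)\lesssim2^l$, which is absorbed by doubling the weights. Summing over the pieces and using (5) gives $\mathbb E[m^d\mathbf 1_{\mathcal E}]\lesssim\Lambda^{-K}$. □

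**Proof of Lemma 7.** All objects lie in a space of dimension at most $2k$. The trace conditions survive limits, because any limit of the spaces $U+U'$ contains the sum of the limits of $U$ and $U'$. By compactness, it is enough to show that $\zeta=0$ forces $U=U'$.

Let $F=U+U'$. The trace conditions give $[\Sigma]\cap F=U$ and $[\Sigma']\cap F=U'$. Write $\Sigma=ZZ^\top$ with $Z$ of full column rank $k$, and put
$$Z_1=P_FZ,\qquad H=Z^\top(I-P_F)Z,\qquad A_j=Z_1H^jZ_1^\top.$$
Use primes for the same objects built from $\Sigma'$.

The matrix $P_F\Sigma^{j+1}P_F=Z_1(Z_1^\top Z_1+H)^jZ_1^\top$ equals $A_j$ plus a fixed polynomial in $A_0,\dots,A_{j-1}$. By induction, $A_j=A_j'$ for $0\le j\le s$. Hence $G(z)=Z_1(zI-H)^{-1}Z_1^\top$ satisfies $G(z)-G'(z)=O(|z|^{-s-2})$ at infinity.

Since $Z$ maps $\ker H$ onto $U$, the matrix $H$ has rank $s$, and
$$G(z)=\frac Rz+\sum_{i=1}^s\frac{b_ib_i^\top}{z-c_i},\qquad c_i>0,\quad R\succeq0,\quad[R]=U.$$
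Suppose $U\ne U'$. Choose $x\perp U$ with $R'x\ne0$, and $x'\perp U'$ with $Rx'\ne0$. The $2\times2$ matrix
$$D(z)=(x\ \ x')^\top\big(G(z)-G'(z)\big)(x\ \ x')$$
has the invertible residue $\operatorname{diag}(-x^\top R'x,\ x'^\top Rx')$ at zero. It is a sum of $2s+2$ terms of rank at most one, each with one simple pole. By the Cauchy–Binet formula,
$$z^2\prod_{i=1}^s(z-c_i)(z-c_i')\cdot\det D(z)$$
is a polynomial. It is nonzero at $z=0$ but is $O(|z|^{-2})$ at infinity, a contradiction. □

**Proof of Proposition 2.** Fix a label $g$ and apply Lemma 4(c) to its group. Minimize $\hat\Phi$ over matrices with $r$ orthonormal columns followed by zero columns. Let $\hat D$ be a minimizer and $\hat U=[\hat D]$. Aligning principal vectors gives a matrix $D$ of the same form with $[D]=U_g$ and $\|\hat D-D\|\le\rho(\hat U,U_g)$. By Lemma 3 and (2),
$$\rho(\hat U,U_g)^2\lesssim\Phi(\hat D)-\Phi(D)\le\operatorname{Lip}(\hat\Phi-\Phi)\,\rho(\hat U,U_g).$$
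Divide, take expectations, and sum over $g$. □

**Proof of Theorem 8(i).** Consider one matrix in the testing problem and condition on its positions. Outside $\mathcal E$, its responses have the same law under both hypotheses, by Lemma 5 and Remark 10.

Suppose $\mathcal E$ holds. Given $\psi$, the responses in different components are independent. By Lemma 5, those in a component without a bridge have a law free of $\psi$, so we discard them. The remaining responses have probability
$$q_\psi(y)=\mathbb E\prod_e\frac{1+y_eM_e}2.$$
Only $m$ factors depend on $\psi$. Each is at least $1/4$, and all its derivatives are at most $1/4$ in absolute value. Leibniz's rule gives $|\partial_\psi^jq_\psi(y)|\le m^jq_\psi(y)$.

If $m\delta\le1$, it follows that $e^{-1}\le q_\psi/q_0\le e$ for $|\psi|\le\delta$. Remark 10 then gives
$$\Big|\int q_\psi(y)\,d(\mu_0-\mu_1)\Big|\lesssim(m\delta)^{2K-1}q_0(y).$$
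So the conditional squared Hellinger distance is $\lesssim(m\delta)^d$. This bound is trivial if $m\delta>1$.

Average over the positions using Lemma 6, and add over the $T$ independent matrices. The squared Hellinger distance between the hypotheses is $\lesssim T\delta^d\Lambda^{-K}$. Take $\delta=c\min\{1,(\Lambda^K/T)^{1/d}\}$ with $c$ small. The total variation distance is then at most $1/2$, and Remark 11 gives $\mathfrak M\gtrsim\delta$. □

**Proof of Theorem 8(ii).** For $K=1$ this is Proposition 2, so let $K\ge2$. We reduce the dimension and then match moments, as is done for Gaussian mixtures in [5]. Multiplying certificates to eliminate labels is an idea from generalized PCA [20].

Assign each index to $\mathcal T_1$ or $\mathcal T_2$ by a fair coin. Call a collection *balanced* if each group has at least $T/(5K)$ indices in each part. The true collection fails to be balanced with probability $\lesssim e^{-cT}$, which is negligible. Condition on a split for which it is balanced. By (2), each group has $\gtrsim T$ indices in each part that are good for any given subspace of dimension at most $2Kr$.

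*Dimension reduction.* Apply Lemma 4(c) to $\mathcal T_1$. Minimize $\hat\Phi$ over matrices with $Kr$ orthonormal columns, and let $E$ be the column space of a minimizer. Some candidate space contains every $U_g$, and all $f_t$ vanish on it. Hence
$$T^{-1}\sum_{t\in\mathcal T_1}f_t(E)\le2\sup|\hat\Phi-\Phi|.$$
By Lemma 3, $\beta=\max_g\partial(U_g,E)$ satisfies $\mathbb E\beta^2\lesssim\sqrt{n\Lambda/T}$.

*Moment matching.* For symmetric $H_1,\dots,H_K$ with range in $E$ and operator norm at most one, define
$$\Psi(H_1,\dots,H_K)=\frac1T\sum_{t\in\mathcal T_2}\prod_{h=1}^K\big[\varphi_t(H_h)-\varphi_t(P_E)\big].$$
Split the observations of each matrix in $\mathcal T_2$ into $L$ batches. Estimate each of the $K$ factors from its own $2s+2$ batches, using Lemma 4(b). Given $E$, the resulting $\hat\Psi$ is unbiased and has variance $\lesssim\Lambda^K/T$ at every point.

The difference $\hat\Psi-\Psi$ is a polynomial of bounded degree in a bounded number of variables. Its Lipschitz constant is therefore at most a constant times its $L^2$ norm on the domain. Thus
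$$\xi:=\beta^2+\operatorname{Lip}(\hat\Psi-\Psi)\quad\text{satisfies}\quad\mathbb E\xi\lesssim\sqrt{(\Lambda^K+n\Lambda)/T}.\tag{6}$$

Any other collection defines $\beta'$ and $\Psi'$ in the same way, with the same $E$. Choose a balanced admissible collection minimizing $\beta'^2+\operatorname{Lip}(\hat\Psi-\Psi')$, and return its subspaces $U_1',\dots,U_K'$. A minimizer exists by compactness. It satisfies $\beta'^2\le\xi$ and $\operatorname{Lip}(\Psi-\Psi')\le2\xi$.

*The error.* Let $\epsilon$ be the loss. We show that $\epsilon^{2K-1}\lesssim\xi$. Fix a large constant $C$. If $\epsilon\le C\sqrt\xi$, the claim holds because $\epsilon$ is bounded and $K\ge2$. So assume $\epsilon>C\sqrt\xi$, and let $\Delta\ge\epsilon$ be the diameter of the set of all $U_g$ and $U'_g$.

Choose an $r$-dimensional $V_g\subset E$ containing $P_EU_g$, so that $\rho(U_g,V_g)\le\sqrt{2\xi}$. Choose $V_g'$ likewise. Write $\mathbf V,\mathbf V'$ for the two tuples of projections. The Lipschitz bound gives
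$$\Psi(\mathbf V')+\Psi'(\mathbf V)\le\Psi(\mathbf V)+\Psi'(\mathbf V')+O(\xi\Delta).\tag{7}$$
At these points each factor has the form $f_t(V)-f_t(E)$, which lies in $[0,f_t(V)]$ by Lemma 3. In each term of $\Psi(\mathbf V)$, the factor with $h=g(t)$ is $\lesssim\xi$ and the others are $\lesssim\Delta^2$. The same holds for $\Psi'(\mathbf V')$. Since $K\ge2$, the right side of (7) is $\lesssim\xi\Delta$.

By symmetry, suppose some $U_g$ is at distance at least $\epsilon$ from every $U'_h$. Let $R=\max_h\rho(U_g,U_h')$. All $2K$ subspaces lie within $R+\epsilon\le2R$ of $U_g$, so $R\ge\Delta/4$. For every $t$ in group $g$ that is good for $U_g+E$, Lemma 3 and the choice of $C$ give
$$f_t(V_h')-f_t(E)\gtrsim\rho(U_g,U_h')^2\quad\text{for all }h.$$
Hence $\Psi(\mathbf V')\gtrsim\epsilon^{2K-2}\Delta^2$. With (7), this yields $\epsilon^{2K-1}\le\epsilon^{2K-2}\Delta\lesssim\xi$. Jensen's inequality and (6) prove (ii).

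Finally, $N\le\sqrt p$ implies $N\le N_c$ and $\Lambda\ge n^s$. For $K\ge2$ and $s\ge1$ we then have $n\Lambda\le\Lambda^K$, which gives (3). □

**Proof of Theorem 1.** A bridge uses at least $2s+2$ observations. If $N<L$, there are never $K$ disjoint bridges. By Lemma 5 and Remark 10, the two hypotheses with $\delta=\delta_0$ give identical laws, and Remark 11 gives $\mathfrak M\gtrsim1$. If $N\ge L$, keep $L$ observations per matrix and apply Theorem 8(ii), taking $n_0\ge L^2$. □

**Proof of Theorem 9.** We learn a coarse subspace from the pool and then examine single matrices inside it. A similar plan is used for mixed regression in [10]. Split the observations of each matrix into $2s+4$ batches.

From the first two batches form $\tilde S_t=(S_1+S_1^\top)/2$. Since $S_1^\top$ has the law of $S_1$, Lemma 4(a) gives $\|\mathbb E\tilde S_t^2\|_{op}\lesssim\Gamma$. Following the truncation idea of [13], clip the eigenvalues of $\tilde S_t$ to $[-\tau,\tau]$ with $\tau=\sqrt{\Gamma T/\log n}$. Average the results to obtain $\hat S$. Its bias in operator norm is $\lesssim\Gamma/\tau$, because clipping moves a number $x$ by at most $x^2/\tau$.

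For independent symmetric matrices with norms at most $\tau$ and second moments of norm $O(\Gamma)$, the matrix Bernstein inequality [18] bounds the expected deviation of the average by $O(\sqrt{\Gamma\log n/T}+\tau\log n/T)$. With $\bar\Sigma=T^{-1}\sum_t\Sigma_t$, we get
$$\mathbb E\|\hat S-\bar\Sigma\|_{op}\lesssim\sqrt{\Gamma\log n/T}.$$

Let $E$ be spanned by the top $\min(q,n)$ eigenvectors of $\hat S$, where the integer $q$ is chosen below. We have $\operatorname{tr}\bar\Sigma\le1$ and $\bar\Sigma\succeq\lambda P_{U_g}/(2K)$. Weyl's inequality therefore gives
$$\partial(U_g,E)^2\lesssim1/q+\|\hat S-\bar\Sigma\|_{op}.$$
Form $X_{t,j}$ from the remaining batches of matrix $t$. Return the subspaces of an admissible collection minimizing
$$\max_g\partial(U_g',E)+\frac1T\sum_t\sum_{j=1}^{s+1}\|P_E(X_{t,j}-\Sigma_t'^j)P_E\|.$$
By Lemma 4(a), the value $\xi$ of this criterion at the true collection satisfies
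$$\mathbb E\xi\lesssim q^{-1/2}+(\Gamma\log n/T)^{1/4}+q\sqrt\Lambda.$$
Choosing $q$ large, and then $C_\epsilon$ large, makes this as small as we wish.

Let $F=\sum_g(U_g+U_g')$. By (2), each group of either collection has at least $T/(4K)$ indices that are good for $F$ in both collections. One of these indices satisfies
$$\sum_j\|P_E(\Sigma_t^j-\Sigma_t'^j)P_E\|\le8K\xi.$$
Unit vectors in $U_{g(t)}\cup U'_{g'(t)}$ lie within $\xi$ of $E$. So the hypothesis of Lemma 7 holds with $O(\xi)$ in place of $\zeta$. Hence the loss is at most $\epsilon/2$ whenever $\xi$ is below a constant depending on $\epsilon$. The loss is bounded, so Markov's inequality completes the proof. □

### 5.1 REMARKS

**Remark 10.** *The laws $\mu_0,\mu_1$ give the same integral to every trigonometric polynomial of degree below $K$ in $2\psi$. For smooth $G$,*
$$\Big|\int G\,d(\mu_0-\mu_1)\Big|\lesssim\delta^{2K-1}\max_{j\le2K-1}\ \sup_{|\psi|\le\delta}|G^{(j)}(\psi)|.$$
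*For small $\delta_0$, every atom has mass at least $1/(2K-1/2)$.*

*Proof.* By discrete orthogonality of Chebyshev polynomials, the sum
$$\sum_{i=0}^{2K-1}(-1)^iQ\Big(\cos\frac{i\pi}{2K-1}\Big),$$
with its end terms halved, vanishes for polynomials $Q$ of degree at most $2K-2$. A trigonometric polynomial of degree below $K$ in $2\psi$ equals $(\cos\psi)^{2K-2}$ times such a polynomial in $\tan\psi$. Taking the constant function shows that the two normalizing constants agree, and the first claim follows.

The second claim follows by Taylor expansion of $(1+x^2)^{K-1}G(\arctan x)$ to order $2K-2$. Finally, the smallest mass tends to $1/(2K-1)$ as $\delta\to0$. □

**Remark 11.** *If the two hypotheses give laws within total variation distance $1/2$, then $\mathfrak M\gtrsim\delta$.*

*Proof.* We first check admissibility. The kernel of $B$ is spanned by the all-ones vector $\mathbf 1$, and $\Pi\mathbf 1=(1,1)^\top$. So the matrix obtained by stacking $\eta\Pi$ on $B$ has rank $s+1$. The nonzero singular values of the part (1) are those of this matrix times $\sqrt{n_1p_1}/4$. Together with the $r-1$ fixed submatrices, this gives (A1) for a suitable $\lambda_0$.

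The column space contains the vector that equals $R_\psi(1,1)^\top$ on every anchor block and is zero elsewhere. With the $r-1$ fixed directions it spans a subspace $U(\psi)$, and
$$\rho(U(\psi),U(\psi'))=\sqrt2\,|\sin(\psi-\psi')|.$$
By Remark 10, (A2) holds with probability at least $9/10$ for $T\ge T_0$.

Since $B$ is injective on $\mathbf 1^\perp$, a unit vector of $W_t$ has norm at most $C_s\eta$ outside the zone of $t$, where $C_s$ depends only on $s$. For $T\ge J$ it follows that
$$\Big\|T^{-1}\sum_tP_{W_t}\Big\|_{op}\le4/J+2C_s^2\eta^2.$$
This gives (A3) for large $J$ and small $\eta$.

The $2K$ subspaces $U(\psi_i)$ are at mutual distance greater than $2c\delta$, for some constant $c>0$. An estimate with loss below $c\delta$ therefore identifies the hypothesis. Every test errs with probability at least $1/4$ under one of the hypotheses. Under that one, the collection is admissible and the loss is at least $c\delta$ with probability at least $1/4-1/10$. □

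**Remark 12.** *The lower bound in Theorem 1 also holds when the at most $N$ positions in each matrix are chosen adaptively. Both lower bounds hold even if the estimator need only return one subspace close to any one of the $U_g$.*

*Proof.* Lemma 5 holds for every list of positions. So when $N<L$, every adaptive transcript has the same probability under both hypotheses. For the second claim, a single subspace within $c\delta$ of a true factor already identifies the hypothesis. □

## 6 AN EXAMPLE

Take square matrices, two groups and one private factor per matrix, so that $L=8$ and $N_c=n^{3/4}$.

| Entries per matrix | Result without labels |
|---|---|
| $N\le7$ | The error is bounded below for all $T$. |
| $8\le N\le\sqrt n$ | The error is of order $\min\{1,\ nN^{-4/3}T^{-1/6}\}$. |
| $\sqrt n<N\le n^{3/4}$ | The same expression is a lower bound. |
| $C_\epsilon n^{3/4}\le N\le n$ | The error is at most $\epsilon$ once $T\ge C_\epsilon(n/N)^2\log n$. |

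With labels, four entries suffice, and the error is $O(n^2N^{-2}T^{-1/2})$ for $4\le N\le\sqrt n$.

## 7 CONCLUSION AND DISCUSSION

In the model studied here, negative transfer produces a bias and a root function even for estimators that know the correct model class. The bias is present exactly when each matrix reveals fewer than $2K(s+1)$ entries. The root has order $4K-2$. The exponential dependence of the number of matrices on $K$, through powers of $N_c/N$, ends at the scale $N_c$.

The study has several limits. The two bounds of Theorem 8 can differ by a factor of order $n^{1/d}$ when $K=1$ or $s=0$, and we do not have the exact rate for $N>\sqrt p$. The dependence of the constants on $K,r,s,\lambda$ is not tracked. The lower bounds use noisy responses, and noiseless data can have different thresholds [14]. Finally, our estimators use exhaustive search, and it is open whether efficient algorithms attain the same rates.

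## References

[1] Emmanuel Abbe and Enric Boix-Adserà. An information-percolation bound for spin synchronization on general graphs. *Annals of Applied Probability*, 2020.

[2] Changxiao Cai, Gen Li, Yuejie Chi, H. Vincent Poor, and Yuxin Chen. Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. *Annals of Statistics*, 2021.

[3] Steven Cao, Percy Liang, and Gregory Valiant. One-sided matrix completion from two observations per row. In *ICML*, 2023.

[4] Benoît Collins and Piotr Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Communications in Mathematical Physics*, 2006.

[5] Natalie Doss, Yihong Wu, Pengkun Yang, and Harrison H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics*, 2023.

[6] Alon Gonen, Dan Rosenbaum, Yonina C. Eldar, and Shai Shalev-Shwartz. Subspace learning with partial information. *Journal of Machine Learning Research*, 2016.

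[7] Philippe Heinrich and Jonas Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 2018.

[8] Oliver D. Kellogg. On bounded polynomials in several variables. *Mathematische Zeitschrift*, 1928.

[9] Arto Klami, Guillaume Bouchard, and Abhishek Tripathi. Group-sparse embeddings in collective matrix factorization. In *ICLR*, 2014.

[10] Weihao Kong, Raghav Somani, Zhao Song, Sham Kakade, and Sewoong Oh. Meta-learning for mixed linear regression. In *ICML*, 2020.

[11] Chao Lan, Jianxin Wang, and Jun Huan. Towards a theoretical understanding of negative transfer in collective matrix factorization. In *UAI*, 2016.

[12] Eric F. Lock, Katherine A. Hoadley, J. S. Marron, and Andrew B. Nobel. Joint and individual variation explained (JIVE) for integrated analysis of multiple data types. *Annals of Applied Statistics*, 2013.

[13] Stanislav Minsker. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. *Annals of Statistics*, 2018.

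[14] Daniel Pimentel-Alarcón and Robert Nowak. The information-theoretic requirements of subspace clustering with missing data. In *ICML*, 2016.

[15] Yuval Rabani, Leonard J. Schulman, and Chaitanya Swamy. Learning mixtures of arbitrary distributions over large discrete domains. In *ITCS*, 2014.

[16] Ajit P. Singh and Geoffrey J. Gordon. Relational learning via collective matrix factorization. In *SIGKDD*, 2008.

[17] Xianwen Song, Yuepeng Yang, and Cong Ma. Bias-corrected subspace intersection: Minimax-optimal shared subspace estimation in multi-view data. arXiv:2609.05617, 2026.

[18] Joel A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 2015.

[19] Robert A. Vandermeulen and Clayton D. Scott. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 2019.

[20] René Vidal, Yi Ma, and Shankar Sastry. Generalized principal component analysis (GPCA). *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 2005.

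[21] Yihong Wu and Pengkun Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 2020.

[22] Yuepeng Yang and Cong Ma. Estimating shared subspace with AJIVE: the power and limitation of multiple data matrices. arXiv:2501.09336, 2025.
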